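# Optimal Symbolic Bounds over the Reals Are Uncomputable with One Kept Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal symbolic-bound synthesis asks for the simplest upper bound on a term under given assumptions. With the *effective-degree order*, the first aim is to minimize the degree of the bound in the variables that the user does not wish to keep. Over the reals every candidate bound can be checked, and we ask whether an optimal one can be found. For polynomial terms and bounds, we show that the existence of a bound of degree at most $D$ in the unwanted variables is decidable exactly when $D$ is even or no variable is kept. Thus the optimal degree can be computed to within one, but not exactly.

One kept variable suffices for uncomputability, either with no assumptions and a fixed number of variables, or with assumptions and four variables in all. The main step concerns strict $2\times2$ linear matrix inequalities that depend polynomially on a single parameter ranging over the real line. We prove that it is undecidable whether a finite system of them has a polynomial solution.

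## 1 Introduction

This paper studies the following instance of the optimal symbolic-bound synthesis (OSB) problem of Cyphert, Feldman, Kincaid and Reps [5]:

> **Given** a formula $\phi$ of real arithmetic, a polynomial $t$, and a set $W$ of variables to keep, **find** a polynomial $t^*$ such that
> 1. (Bound) $\phi\models t\le t^*$ over $\mathbb R$;
> 2. (Optimality) no other bound has a smaller leading monomial in the effective-degree order.

The effective-degree order compares monomials first by their degree in the *unwanted* variables, those outside $W$, and then by their degree in $W$.

Cyphert et al. solve the problem relative to a cone of polynomials, which they extract from $\phi$ heuristically. They give two reasons for using a heuristic: entailment is undecidable over $\mathbb Q$, and it is expensive over $\mathbb R$. This leaves a natural question. *Over $\mathbb R$, is cost the only obstacle?*

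Quantifier elimination decides whether a finite template contains a bound. However, an effective-degree order can put infinitely many monomials below a given one, so a search through templates need not reveal when to stop.

We show that no stopping rule exists, even if a single variable is kept. Let $\mathrm{Bound}(k,D)$ be the problem of deciding, for instances with $|W|=k$, whether some bound has degree at most $D$ in the unwanted variables.

**Contributions**

1. A classification: $\mathrm{Bound}(k,D)$ is decidable if and only if $k=0$ or $D$ is even (Theorem 6.3). The decidable cases are routine. The others are undecidable even for $\phi=\mathit{true}$. In particular, no algorithm decides whether a polynomial $t(x_1,\dots,x_h,y)$ lies below some polynomial that is affine in $x$.
2. Uncomputability of optimal bounds with one kept and three unwanted variables, when assumptions are allowed (Theorem 6.4).
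3. Undecidability of the existence of polynomial solutions to strict $2\times2$ linear matrix inequalities in one parameter $y\in\mathbb R$ (Theorem 5.6). On a compact parameter interval, this problem is decidable.

Bounds in this paper are polynomials, which is what the method of [5] returns on polynomial input. We do not settle the case of only one or two unwanted variables. Section 7 compares the results with earlier work, and the appendices contain the proofs.

## 2 Overview

Write $x$ for the unwanted variables and $y$ for the kept one. If $D$ is even, any bound of degree $D$ in $x$ can be replaced by a multiple of $(1+|x|^2)^{D/2}$, so only the growth of $t$ matters. If $D$ is odd, the top-degree part of a bound changes sign with $x$ and has to be fitted to $t$. Its coefficients are polynomials in $y$ that must satisfy a convex constraint at every value of $y$.

One might expect to solve such constraints locally and patch the solutions together. The following example shows why this fails. Let $\zeta(y)=\frac12(y-\sqrt{y^2-4})$, and look for polynomials $a,b$ with

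$$y\,a(y)+(y^2-2)\,b(y)<0\quad(|y|\le2),\qquad\qquad |a(y)+\zeta(y)\,b(y)|\le1\quad(y\ge3).$$

The two conditions concern disjoint ranges of $y$. The first holds for $(a,b)=(-y,1)$, and dividing this pair by $1+y^2$ satisfies both. Yet no *polynomial* pair does.

To see why, note that $y=\zeta+\zeta^{-1}$, so $g=a+\zeta b$ is a Laurent polynomial in $\zeta$. The second condition forbids a pole at $\zeta=0$. The first says that $\operatorname{Re}(\zeta g)<0$ on the unit circle. Together they contradict the mean value theorem.

Convex constraints on the real line can therefore express that a function is holomorphic in the disc. We exploit this in three steps.

- **Encoding (§4).** Convex constraints on holomorphic functions can force a unique solution and then use it as a coefficient in further constraints. In this way we iterate the conjugate-function operator. The iterates oscillate on nested arcs and run through all integer vectors. We obtain a system that is solvable exactly when a given Diophantine equation is not.
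- **Duality (§5).** Unsolvability of that system is always witnessed by polynomial multipliers. As in the example, the conditions on the multipliers can be stated on the real line.
- **Bounds (§6).** We make the multipliers the coefficients of a symbolic bound of odd degree.

## 3 Background

### 3.1 Bounds and Real Arithmetic

An instance has unwanted variables $X$, kept variables $W$, a polynomial $t$, and a Boolean combination $\phi$ of polynomial inequalities. All input coefficients are rational. A *bound* is a real polynomial $p$ with $t\le p$ at every real model of $\phi$.

**Definition 3.1.** Let $\operatorname{opt}(\phi,t)$ be the least value of $\deg_Xp$ over all bounds $p$, where $\deg_X0=0$. The problem $\mathrm{Bound}(k,D)$ asks whether $\operatorname{opt}(\phi,t)\le D$, for instances with $|W|=k$.

The minimum exists because $t$ is a bound. However ties between effective degrees are broken, an optimal bound has $X$-degree $\operatorname{opt}(\phi,t)$.

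We use three classical facts.

- The first-order theory of $\mathbb R$ has effective quantifier elimination and is decidable (Tarski; see [3]).
- A semialgebraic function on $(0,\infty)$ is eventually bounded by a power of its argument [3, §2.6].
- There are constants $d,e\ge1$ such that it is undecidable whether $P\in\mathbb Z[Z_1,\dots,Z_d]$ of degree at most $e$ has an integer zero [11].

### 3.2 Hardy Spaces

Let $\mathbb T$ be the unit circle, with variable $\zeta=e^{i\theta}$ and normalized arc length. Relations between measurable functions are meant almost everywhere. The following facts are in [9, Chs. II–III].

For $p=1,2,\infty$, the space $H^p$ consists of the $L^p$ functions whose negative Fourier coefficients vanish. Such a function extends holomorphically to the disc, and its mean is its value at $0$. We write $H^p_0$ for the functions of mean zero. The space $H^\infty$ is the algebra of bounded holomorphic functions, with the same norm on the disc as on $\mathbb T$. We have $H^2H^2\subseteq H^1$ and $H^\infty H^p\subseteq H^p$. A nonconstant $H^2$ function takes each value only on a null subset of $\mathbb T$.

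The *conjugate function* of a bounded real function $s$ of mean zero is

$$\tilde s(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}s(\psi)\cot\frac{\theta-\psi}2\,d\psi .\tag{1}$$

The function $F=s+i\tilde s$ lies in $H^2_0$, and $|\operatorname{Re}F|\le\|s\|_\infty$ throughout the disc.

## 4 Disc Systems

In this section we encode Diophantine equations by convex constraints on functions on $\mathbb T$.

**Definition 4.1.** A *disc system* has unknown measurable functions $w_1,\dots,w_n:\mathbb T\to\mathbb R$, each confined to a given closed bounded interval with rational endpoints. The product of these intervals is the *box*. An *expression* is a $\mathbb Q(i)$-linear combination of $1,\zeta,\bar\zeta,w_1,\dots,w_n$. The system has finitely many constraints, of two kinds:

- *conic*: $|L|\le L'$, where $L,L'$ are expressions and $L'$ is real-valued;
- *analytic*: $L\in H_0^\infty$, where $L$ is an expression.

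Linear equations and non-strict linear inequalities are conic constraints. A complex unknown is a pair of real ones.

### 4.1 Pinning

**Definition 4.2.** A function $a$ is *pinned* if some solvable disc system has an expression that equals $a$ in every solution.

Systems with disjoint unknowns can be conjoined. Hence the pinned functions form a $\mathbb Q(i)$-vector space that is closed under complex conjugation and contains $1$ and $\zeta$.

Multiplication is not a convex relation. It can nevertheless be imposed when one factor is known to have modulus one.

**Lemma 4.3.** *Let $u$ be pinned, with $|u|=1$, and let $L$ be an expression of a disc system. The system can be extended, without restricting its original unknowns, so that some expression equals $uL$ in every solution.*

Let $\mathcal R$ be the $\mathbb Q(i)$-span of the pinned functions of modulus one. By Lemma 4.3 it is a ring, and its elements may be used as coefficients in disc systems. To handle unbounded functions we also use the ring

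$$\mathcal F=\{a/b\;:\;a,b\in\mathcal R\text{ real-valued},\ b>0\}.$$

**Lemma 4.4.**
1. *If $q\in\mathcal F$ is nonzero almost everywhere, then $\operatorname{sgn}q$ is pinned.*
2. *If $s$ is pinned, takes the values $\pm1$, and has mean zero, then $2^{i\tilde s}$ is pinned and $\tilde s\in\mathcal F$.*

Both lemmas are effective: their proofs construct the new systems from the old ones.

### 4.2 Enumerating Integer Vectors

Let $\rho=2\pi/\ln2\approx9.06$, the period of $\tau\mapsto2^{i\tau}$, and put

$$\Phi(\tau)=1-\tau^2\,|2^{i\tau}-1|^2 .$$

For $n\ge1$, let $I_n$ be the component of $\{\Phi\ge0\}$ that contains $\rho n$. It is a window of width $O(1/n)$. Define

$$s_0=\operatorname{sgn}\operatorname{Im}\zeta,\qquad \tau_j=\tilde s_j,\qquad s_{j+1}=s_0\operatorname{sgn}\Phi(\tau_j).$$

A conjugate function has a logarithmic singularity at each jump of its argument. So on an arc where $\tau_j$ crosses a single window, $\tau_{j+1}$ crosses all of them.

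**Lemma 4.5.** *Each $\tau_j$ and each $\Phi(\tau_j)$ lies in $\mathcal F$, and $\Phi(\tau_j)\ne0$ almost everywhere. For all positive integers $n_0,\dots,n_r$, there is a nonempty open arc on which $\tau_j\in I_{n_j}$ for every $j\le r$.*

### 4.3 Testing an Equation

By Lemma 4.5, the differences $\tau_{j+1}-\tau_0$ come arbitrarily close to $\rho$ times any integer vector. A rounding test in the style of Richardson [15] then detects the integer zeros of a polynomial.

**Theorem 4.6.** *From $P\in\mathbb Z[Z_1,\dots,Z_d]$ of degree at most $e$, one can compute a disc system that is solvable if and only if $P$ has no integer zero. Its numbers of unknowns and constraints are bounded in terms of $d$ and $e$.*

## 5 Line Systems

We now pass from measurable unknowns on the circle to polynomial unknowns on the line.

**Definition 5.1.** A *line system* is a finite list of matrices

$$M_b=A_{0b}(y)+\sum_{i=1}^m f_i\,A_{ib}(y),$$

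where the $A_{ib}$ are symmetric $2\times2$ matrices over $\mathbb Q[y]$. A *solution* is a vector $f\in\mathbb R[y]^m$ that makes every $M_b$ positive definite for all $y\in\mathbb R$. It is *uniform* if there is $\varepsilon>0$ with $M_b\succeq\varepsilon I$ on $\mathbb R$ for every $b$.

### 5.1 Certificates

On $\mathbb T$ put $y=2\operatorname{Re}\zeta$ and $\eta=2\operatorname{Im}\zeta$, so that $y^2+\eta^2=4$. Let $\mathbb T_\pm=\{\pm\eta\ge0\}$. Every real trigonometric polynomial has the form $\alpha(y)+\eta\beta(y)$ with $\alpha,\beta\in\mathbb R[y]$.

A conic constraint $|L|\le L'$ is equivalent to

$$\begin{pmatrix}L'+\operatorname{Re}L&\operatorname{Im}L\\ \operatorname{Im}L&L'-\operatorname{Re}L\end{pmatrix}\succeq0 .$$

So a disc system consists of constraints $\Lambda_b(\zeta,w)\succeq0$ and $L_c(\zeta,w)\in H_0^\infty$. We always include the trivially true constraint with $L_1=\zeta$.

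**Definition 5.2.** A *certificate* consists of polynomials $g_c\in\mathbb C[\zeta]$ and symmetric $2\times2$ polynomial matrices $U_b^\pm(y)$, positive definite on $\mathbb R$. For both signs and every vertex $v$ of the box, they must satisfy

$$\Psi^\pm(\zeta,v):=\sum_b\operatorname{tr}\big(U_b^\pm(y)\Lambda_b(\zeta,v)\big)+\operatorname{Re}\sum_cg_c(\zeta)L_c(\zeta,v)<0\quad\text{on }\mathbb T_\pm .$$

**Lemma 5.3.** *A disc system is unsolvable if and only if it has a certificate. In that case the certificate can be chosen with coefficients in $\mathbb Q(i)$ and with every $U_b^\pm\succeq\varepsilon I$ on $\mathbb R$, for some $\varepsilon>0$.*

### 5.2 Certificates as Matrix Inequalities

Two conditions remain to be written as matrix inequalities. The first is positivity on a semicircle, for which we use multipliers as in the S-procedure [14].

**Lemma 5.4.** *Let $\chi=\alpha(y)+\eta\beta(y)$ be a real trigonometric polynomial.*
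1. *$\chi>0$ on $\mathbb T_\pm$ if and only if some real trigonometric polynomial $\sigma$ satisfies $\sigma>0$ and $\chi\mp\eta\sigma>0$ on $\mathbb T$.*
2. *$\chi>0$ on $\mathbb T$ if and only if some $\gamma\in\mathbb R[y]$ satisfies*
$$\Gamma:=\begin{pmatrix}\alpha+(y^2-4)\gamma&\beta/2\\ \beta/2&\gamma\end{pmatrix}\succ0\quad\text{on }\mathbb R .$$

*When they exist, $\sigma$ and $\gamma$ can be chosen with rational coefficients, and with $\Gamma\succeq\varepsilon I$ for some $\varepsilon>0$.*

The second condition is the absence of a pole at $\zeta=0$. With $y=\zeta+\zeta^{-1}$, every real Laurent polynomial can be written as $g=a(y)+\zeta b(y)$. Define

$$S(g)=g(\zeta)\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix}+g(\zeta^{-1})\begin{pmatrix}1&\zeta^{-1}\\ \zeta^{-1}&\zeta^{-2}\end{pmatrix}.$$

The entries are invariant under $\zeta\mapsto\zeta^{-1}$, so they are polynomials in $y$. Moreover, $S(g)=aS(1)+bS(\zeta)$.

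**Lemma 5.5.** *For real Laurent polynomials $g$ and $r$, consider the matrices*

$$I+S(r+g),\qquad I+S(r-g),\qquad I+S\big((\zeta^2-1)r\big).\tag{2}$$

1. *If they are positive definite for all $y\in\mathbb R$, then $g\in\mathbb R[\zeta]$.*
2. *If $g\in\mathbb R[\zeta]$, there is $r\in\mathbb Q[\zeta]$ such that, for all small $\varepsilon>0$, the matrices (2) for $(\varepsilon g,\varepsilon r)$ are $\succeq I/2$ on $\mathbb R$.*

Combining these lemmas with Theorem 4.6 gives the main technical result.

**Theorem 5.6.** *From $P\in\mathbb Z[Z_1,\dots,Z_d]$ of degree at most $e$, one can compute a line system with the following properties:*
1. *If $P$ has an integer zero, the system has a uniform solution with rational coefficients.*
2. *Otherwise it has no solution.*

*The numbers of unknowns and matrices, and the degrees of the entries, are bounded in terms of $d$ and $e$. In particular, solvability of line systems is undecidable.*

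## 6 Optimal Bounds

### 6.1 Even and Odd Degrees

In even degree, the existence of a bound is a first-order condition. In the next lemma $y$ is the vector of all kept variables, and $t$ may have real coefficients.

**Lemma 6.1.** *For even $D$, the following are equivalent:*
1. *$t$ has a bound of $X$-degree at most $D$.*
2. *For every $R$ there is $C\ge0$ such that $t\le C(1+|x|^2)^{D/2}$ at all models of $\phi$ with $|y|\le R$.*
3. *For some positive integer $N$, the polynomial $N(1+|y|^2)^N(1+|x|^2)^{D/2}$ is a bound.*

Degree one, in contrast, expresses every line system. Stack the matrices of such a system into a block-diagonal $n\times n$ matrix $M=A_0+\sum_if_iA_i$. Keep only $y$, take unwanted variables $x\in\mathbb R^m$ and $u,z\in\mathbb R^n$, and define

$$t_M=\sum_{j=1}^n(z_ju_j-z_j^4)-u^{\mathsf T}A_0(y)u-\sum_{i=1}^m\big(x_i-u^{\mathsf T}A_i(y)u\big)^2 .$$

**Lemma 6.2.** *$\operatorname{opt}(\mathit{true},t_M)\le1$ if and only if the line system has a solution. A solution with rational coefficients yields such a bound with rational coefficients.*

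**Theorem 6.3.** *$\mathrm{Bound}(k,D)$ is decidable if and only if $k=0$ or $D$ is even. For $k\ge1$ and odd $D$, it remains undecidable when $\phi=\mathit{true}$, $\deg_Xt\le D+3$, and the number of variables and the total degree of $t$ are bounded by constants depending only on $k$ and $D$.*

The positive instances in the reduction have bounds with rational coefficients. An unconditional inequality $t\le p$ with rational coefficients holds over $\mathbb R$ if and only if it holds over $\mathbb Q$, or over all ordered fields. So the undecidability also applies to the entailment relation $\models_{\mathit{OF}}$ used in [5].

### 6.2 Four Variables

The number of variables in Theorem 6.3 is fixed but large. If we allow assumptions and let $D$ grow, a whole line system fits into the coefficients of one ternary form. We store the unknowns at the crossing points of $D+2$ lines in the projective plane, where a form of degree $D$ can be prescribed freely [4].

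**Theorem 6.4.** *Let $X=\{x_0,x_1,x_2\}$ and $W=\{y\}$. Given an odd number $D$ and a formula $\phi$, it is undecidable whether*

$$t_D=\prod_{j=1}^{D+2}(x_0+jx_1+j^2x_2)$$

*has a bound of $X$-degree at most $D$ under $\phi$.*

**Corollary 6.5.**
1. *For every instance, one can compute a bound of $X$-degree at most $\operatorname{opt}(\phi,t)+1$.*
2. *Fix an effective-degree order with $|X|\ge3$ and $|W|\ge1$. No algorithm computes the leading monomial of an optimal bound from $(\phi,t)$, and no computable function of $(\phi,t)$ bounds the least total degree of an optimal bound.*

Thus no algorithm that replaces the saturation step of [5], however expensive, can make the resulting bounds optimal over $\mathbb R$ on all inputs.

## 7 Related Work

**Symbolic bounds.** The OSB problem and the effective-degree order are due to Cyphert et al. [5], whose reduction is optimal among the bounds implied by a given cone. Kincaid, Koh and Zhu [10] obtain complete consequence finding for such cones by weakening the theory of arithmetic. Our results concern optimality among all polynomial bounds that are valid over $\mathbb R$.

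**Polynomial solutions of convex constraints.** Bliman [2] proved that a strict linear matrix inequality that depends continuously on a parameter in a compact set has a polynomial solution whenever it is feasible pointwise. For polynomial data on an interval, this makes solvability decidable. Dong [8] proves a local-global principle for one homogeneous linear equation in univariate polynomials that are positive on a given, possibly unbounded, set. Theorem 5.6 rules out any decidable criterion for $2\times2$ matrix inequalities on the whole line.

**Undecidability.** Denef [7] proved that polynomial equations with coefficients in $\mathbb Z[y]$ are undecidable over $\mathbb R[y]$. His Pell equation involves the same quadratic extension as our $\zeta$, but his constraints are not convex. Narendran [13] proved undecidability for linear equations over $\mathbb N[y]$, where integrality is built in. Rounding tests go back to Richardson [15]. Debus and Schabert [6] recently used one to show that nonnegativity of symmetric functions in all dimensions is undecidable. We know of no earlier undecidability result for pointwise convex constraints on real polynomials in one variable.

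**Convex problems in Hardy spaces.** Lemma 5.3 adapts the classical duality for extremal problems [9, Ch. IV], and is close to the description of polynomial hulls with convex fibers by Alexander and Wermer [1]. The pinning of $2^{i\tilde s}$ uses the familiar extremal property of outer functions. Megretski [12] showed that a structured $H^\infty$ problem with rational data can have a non-rational optimizer. Section 4 makes such optimizers the coefficients of further constraints, and iterates.

## A Proofs for Section 4 (Disc Systems)

**Proof of Lemma 4.3.** Split $L$ into real and imaginary parts and rescale. We may then assume that $L$ is real and that $|L|\le1$ on the box. Conjoin a system that pins $u$. Add a complex unknown $v$, with real and imaginary parts in $[-1,1]$, and the constraints

$$|u+v|\le1+L,\qquad|u-v|\le1-L .$$

They hold for $v=uL$. Conversely, they give $2=|2u|\le|u+v|+|u-v|\le2$. Equality forces $u+v$ to be a nonnegative multiple of $u$ with modulus $1+L$. Hence $v=uL$. ∎

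**Proof of Lemma 4.4.** (1) Write $q=a/b$ as in the definition of $\mathcal F$. For an unknown $s\in[-1,1]$, the constraints $as\ge a$ and $as\ge-a$ have the unique solution $s=\operatorname{sgn}a$.

(2) Put $\tau=\tilde s$ and $F=s+i\tau$. Since $|\operatorname{Re}F|\le1$ in the disc, the functions $2^{\pm F}$ and $g_0=1/(2+F)$ lie in $H^\infty$. The new unknowns below have real and imaginary parts in $[-2,2]$.

First consider the constraints

$$|h|\le\tfrac14(5+3s),\qquad h-1\in H_0^\infty .$$

The right side of the first is $2^s$, so $h=2^F$ is a solution. For any solution, $h2^{-F}\in H^\infty$ has norm at most $1$ and value $1$ at the origin. By the maximum principle, $h=2^F$. Thus $2^{i\tau}=\frac14(5-3s)h$ is pinned.

Next consider the constraints

$$|2(2+s)g-1|\le1,\qquad g-\tfrac12\in H_0^\infty .$$

Write $c=2(2+s)g-1$. For $g=g_0$ this is $c_0=\overline{(2+F)}/(2+F)$, which has modulus one. So $g_0$ is a solution.

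For any solution we have $\operatorname{Re}\big(\bar c_0(c-c_0)\big)\le0$, with equality only where $c=c_0$. Also

$$\bar c_0(c-c_0)=\frac{2(2+s)}{|2+F|^2}\,(2+F)^2(g-g_0).$$

Hence the real part of $(2+F)^2(g-g_0)$ is nonpositive, and vanishes only where $g=g_0$. This function lies in $H_0^1$, so its mean is zero. Therefore $g=g_0$, and $c_0$ is pinned.

It follows that $g_0=\frac16(2-s)(1+c_0)\in\mathcal R$. Finally, $\tau=\operatorname{Im}(1/g_0)=-\operatorname{Im}g_0/|g_0|^2\in\mathcal F$. ∎

**Proof of Lemma 4.5.** The function $\Phi$ is real analytic, with $\Phi(\rho n)=1$ and $\Phi(\rho(n\pm\frac12))<0$. Its zeros are therefore isolated. So $I_n$ is a compact subinterval of $(\rho(n-\frac12),\rho(n+\frac12))$ with nonempty interior, and $\Phi<0$ immediately to either side of it.

Suppose that $s_j$ is pinned, takes the values $\pm1$, and is odd in $\theta$. This holds for $j=0$ by Lemma 4.4(1). Then $s_j$ has mean zero, so $\tau_j,\Phi(\tau_j)\in\mathcal F$ by Lemma 4.4(2).

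On the set where $\Phi(\tau_j)=0$, the nonconstant $H^2$ function $s_j+i\tau_j$ takes only countably many values. That set is therefore null, and $s_{j+1}$ is pinned. By (1), $\tau_j$ is even, so $s_{j+1}$ is odd. Induction proves the first claim.

For the second, call an interval $J=(\alpha,\beta)\subseteq(0,\pi)$ a *plateau* of $s_j$ if $s_j=1$ on $J$ and $s_j=-1$ on $(\alpha-\varepsilon,\alpha)\cup(\beta,\beta+\varepsilon)$ for some $\varepsilon>0$. The kernel in (1) has principal-value integral zero, so we may replace $s_j$ there by $s_j-1$. This shows that $\tau_j$ is smooth on a plateau, with

$$\tau_j'(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\frac{1-s_j(\psi)}{\sin^2\frac{\theta-\psi}2}\,d\psi\ \ge\ c\left(\frac1{\theta-\alpha}+\frac1{\beta-\theta}\right)$$

for some $c>0$. The inequality follows by keeping only the two adjacent intervals in the integral.

Hence $\tau_j$ is an increasing homeomorphism from $J$ onto $\mathbb R$. Since $s_0=1$ on $J$, the preimage in $J$ of the interior of $I_{n_j}$ is a plateau of $s_{j+1}$. Start with the plateau $(0,\pi)$ of $s_0$ and apply this step for $j=0,\dots,r$. ∎

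**Proof of Theorem 4.6.** Since $|e^{i\vartheta}-1|\ge\frac2\pi\operatorname{dist}(\vartheta,2\pi\mathbb Z)$ and $\pi/(2\ln2)<3$,

$$\tau>0\ \text{ and }\ \Phi(\tau)\ge0\quad\Longrightarrow\quad\operatorname{dist}(\tau,\rho\mathbb Z)\le3/\tau .\tag{3}$$

We may assume $e\ge1$. Let $\hat P=Z_0^eP(Z_1/Z_0,\dots,Z_d/Z_0)$. Let $H$ be one plus the sum of the absolute values of the coefficients of $P$, and put

$$C=6e2^eH,\qquad\delta_j=\tau_{j+1}-\tau_0\quad(0\le j\le d),\qquad R=1+\sum_j\delta_j^2 .$$

Let $\Omega\subseteq\mathbb T$ be the set on which

$$\Phi(\tau_j)>0\ \text{ and }\ \tau_j>CR^e\quad(0\le j\le d+1),\qquad8<\delta_0<10,\qquad4\hat P(\delta)^2<1 .$$

We claim that $\Omega$ has positive measure if and only if $P$ has an integer zero.

At a point of $\Omega$, (3) gives integers $a_0,\dots,a_d$ with $|\delta_j-\rho a_j|\le6/(CR^e)\le1$. Then $7<\rho a_0<11$, so $a_0=1$. On the segment from $\delta$ to $\rho a$, all coordinates have absolute value at most $2R$. Thus

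$$|\hat P(\delta)-\hat P(\rho a)|\le eH(2R)^{e-1}\frac6{CR^e}\le\frac12 .$$

So $\rho^e|P(a_1,\dots,a_d)|<1$, and the integer $P(a_1,\dots,a_d)$ is zero.

Conversely, suppose that $P(a_1,\dots,a_d)=0$. For large $N$, apply Lemma 4.5 to the sequence $N,\,N+1,\,N+a_1,\dots,N+a_d$. On the resulting arc, (3) gives $\tau_j=\rho N+O(1)$ and $\delta=\rho(1,a_1,\dots,a_d)+O(1/N)$. Once $N$ is large enough, almost every point of the arc lies in $\Omega$. This proves the claim.

The inequalities that define $\Omega$ compare elements of $\mathcal F$. Clearing denominators, we can write $\Omega=\{b_1>0,\dots,b_r>0\}$ with real $b_i\in\mathcal R$. Add unknowns $\sigma_i\in[0,1]$ and the constraints

$$b_i\sigma_i\ge b_i\quad(1\le i\le r),\qquad\sum_i\sigma_i\le r-1 .$$

The first constraints force $\sigma_i=1$ where $b_i>0$, and the indicator function of $\{b_i>0\}$ satisfies them. So the system is solvable exactly when $\Omega$ is null.

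The coefficients of $P$ enter only as rational scalars. The number of applications of Lemmas 4.3 and 4.4 is therefore bounded in terms of $d$ and $e$. ∎

## B Proofs for Section 5 (Line Systems)

**Lemma B.1.** *Let $M(y)$ be a symmetric $2\times2$ polynomial matrix that is positive definite on $[-4,4]$. Let $\Delta$ be $I$ or $\operatorname{diag}(y^2-4,1)$. For every large $N$, there is $\varepsilon>0$ such that $M+(y/3)^{2N}\Delta\succeq\varepsilon I$ on $\mathbb R$.*

*Proof.* For $|y|\le2$, the added term tends to zero uniformly. For $2\le|y|\le4$, it is positive semidefinite. For $|y|\ge4$ we have $\Delta\succeq I$, and $(y/3)^{2N}\ge1+\|M(y)\|$ on this whole range once $N$ is large. ∎

**Proof of Lemma 5.3.** Suppose there are both a certificate and a solution $w$. Since $\Psi^\pm$ is affine in $v$, it is negative on the whole box. At $v=w(\zeta)$ the trace terms are nonnegative, so $\operatorname{Re}\sum_cg_cL_c<0$ almost everywhere. But $\sum_cg_cL_c\in H_0^\infty$ has mean zero, a contradiction.

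Now suppose that the system is unsolvable. The box-valued functions form a weakly compact convex subset of $L^2$. Its image $\mathcal A$ under the continuous affine map $w\mapsto((\Lambda_b)_b,(L_c)_c)$ is weakly compact and convex.

Let $\mathcal K$ be the closed convex cone of $L^2$ tuples with every $\Lambda_b\succeq0$ and every $L_c\in H_0^2$. Bounded members of $H_0^2$ lie in $H_0^\infty$, so $\mathcal A\cap\mathcal K=\emptyset$. By the Hahn–Banach theorem, there are $U_b,g_c\in L^2$, with $U_b$ real symmetric, such that the functional

$$\int_{\mathbb T}\Big(\sum_b\operatorname{tr}(U_b\Lambda_b)+\operatorname{Re}\sum_cg_cL_c\Big)\tag{4}$$

is nonnegative on $\mathcal K$ and has negative supremum on $\mathcal A$. Nonnegativity on $\mathcal K$ gives $U_b\succeq0$. It also gives $\int g_c\zeta^n=0$ for all $n\ge1$, so $g_c\in H^2$.

Since $\mathcal A$ is bounded, the supremum stays negative under small $L^2$ perturbations of $U_b$ and $g_c$. Replace them by Fejér means, and add a small multiple of $I$ to each $U_b$. Now $U_b$ is continuous and positive definite, and $g_c\in\mathbb C[\zeta]$.

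Let $\psi(\zeta)$ be the maximum of the integrand of (4) over the vertices of the box. This function is continuous. A maximizing vertex can be chosen measurably, so the mean $\mu$ of $\psi$ is negative. Some Fejér mean of $\psi$ is uniformly within $|\mu|/2$ of $\psi$, and it has the form $\mu+\operatorname{Re}(\zeta g)$ with $g\in\mathbb C[\zeta]$. Replace $g_1$ by $g_1-g$. Because $L_1=\zeta$, the integrand is now at most $\mu/2$ at every point of $\mathbb T$ and every vertex.

On each of $\mathbb T_\pm$, the matrix $U_b$ is a continuous function of $y\in[-2,2]$. Extend it by its endpoint values to $[-4,4]$, approximate it there by a matrix over $\mathbb Q[y]$, and apply Lemma B.1 with $\Delta=I$. This gives $U_b^\pm$, as close to $U_b$ on $\mathbb T_\pm$ as we wish. Approximate the coefficients of each $g_c$ in $\mathbb Q(i)$. If the errors are small, the strict inequalities persist. ∎

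**Proof of Lemma 5.4.** Sufficiency in (1) is immediate. Sufficiency in (2) follows from the identity $(1,\eta)\,\Gamma\,(1,\eta)^{\mathsf T}=\chi$ on $\mathbb T$.

For necessity, we first find an admissible value at each point. In (1), a small positive $\sigma$ works on $\mathbb T_\pm$, and a large one works elsewhere.

In (2), any large $\gamma$ works if $|y|\ge2$; at $|y|=2$ this uses $\alpha>0$. If $|y|<2$, then $\alpha>|\eta\beta|$, and we take $\gamma=\alpha/(2\eta^2)$. The upper left entry of $\Gamma$ is then $\alpha/2>0$, and $\det\Gamma=\frac14(\alpha^2/\eta^2-\beta^2)>0$.

In both parts the admissible values at a point form a convex set, and each remains admissible at nearby points. A partition of unity therefore gives a continuous choice, on $\mathbb T$ in (1) and on $[-4,4]$ in (2). Approximate it uniformly by a trigonometric or ordinary polynomial with rational coefficients. In (2), finish by adding $(y/3)^{2N}$ to $\gamma$ and applying Lemma B.1. ∎

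**Proof of Lemma 5.5.** Let $q$ be any of $r+g$, $r-g$ and $(\zeta^2-1)r$.

(1) For real $\zeta\in(0,\frac12)$, evaluate the quadratic form $I+S(q)$ at the vector $(1,-\zeta)$. The second summand of $S(q)$ contributes zero, so

$$1+\zeta^2+(1-\zeta^2)^2q(\zeta)>0 .$$

Hence $q(\zeta)>-3$. The third choice of $q$ gives $r(\zeta)<4$, and the first two then give $|g(\zeta)|<7$. So $g$ has no pole at $0$.

(2) Take $r=\zeta^{2N}$ with $2N>\deg g$. Each $q$ is then a polynomial that is positive at real arguments of large absolute value. For large $|y|$, write $y=\zeta+\zeta^{-1}$ with $\zeta$ real and small. The first summand of $S(q)$ is bounded, and the second is positive semidefinite. By continuity in $y$, there is $c>0$ with $S(q)\succeq-cI$ on all of $\mathbb R$. Any $\varepsilon\le1/(2c)$ works. ∎

**Proof of Theorem 5.6.** Start from the disc system of Theorem 4.6. Write $g_c=g_c'+ig_c''$, where $g_c'$ and $g_c''$ are real Laurent polynomials, each of the form $a(y)+\zeta b(y)$. Take as unknowns these polynomials $a,b$ and the entries of the $U_b^\pm$.

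On $\mathbb T$ we have $\zeta=(y+i\eta)/2$. So each $-\Psi^\pm(\cdot,v)$ has the form $\alpha+\eta\beta$, where $\alpha$ and $\beta$ are $\mathbb Q[y]$-linear in the unknowns. The line system consists of the following matrices, with fresh unknowns for each auxiliary $\sigma$, $\gamma$ and $r$:

- the matrices $U_b^\pm$;
- for each sign and each vertex $v$, the two matrices $\Gamma$ that express $\sigma>0$ and $-\Psi^\pm(\cdot,v)\mp\eta\sigma>0$ on $\mathbb T$;
- for each $g_c'$ and each $g_c''$, the three matrices (2).

By Lemmas 5.4 and 5.5(1), a solution is a certificate. The disc system is then unsolvable, so $P$ has an integer zero.

Conversely, suppose that $P$ has an integer zero. Lemmas 5.3 and 5.4 give rational values of the unknowns that make the first two groups of matrices uniformly positive definite. Choose each $r$ by Lemma 5.5(2), and multiply all unknowns by a small positive rational. The first two groups are homogeneous in the unknowns, so they remain uniformly positive definite. The third group becomes so as well.

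The size bounds follow from those in Theorem 4.6. Undecidability follows from the last fact in §3.1. ∎

## C Proofs for Section 6 (Optimal Bounds)

**Proof of Lemma 6.1.** The implications (3)⇒(1)⇒(2) are immediate. Assume (2), and let $C(R)$ be the least admissible constant. This function is semialgebraic and nondecreasing. So for some $N$, we have $C(R)\le N(1+R^2)^N$ for all $R\ge0$. Taking $R=|y|$ gives (3). ∎

**Proof of Lemma 6.2.** Put $r_i=x_i-u^{\mathsf T}A_iu$. For every $f\in\mathbb R[y]^m$,

$$t_M-\sum_if_ix_i=\sum_j(z_ju_j-z_j^4)-u^{\mathsf T}Mu-\sum_i(r_i^2+f_ir_i).\tag{5}$$

Suppose that $f$ is a solution. The rational function $\operatorname{tr}M^{-1}$ has no real pole, so it is bounded above on $\mathbb R$ by some $\kappa\in\mathbb Q[y]$. Completing squares gives

$$z\cdot u-u^{\mathsf T}Mu\le\frac\kappa4|z|^2,\qquad\frac\kappa4z_j^2-z_j^4\le\frac{\kappa^2}{64},\qquad-r_i^2-f_ir_i\le\frac{f_i^2}4 .$$

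Hence $\sum_if_ix_i+\frac14\sum_if_i^2+\frac n{64}\kappa^2$ is a bound.

Conversely, a bound of $X$-degree at most one has the form $\sum_if_i(y)x_i+\ell$, where $\ell$ is affine in $(u,z)$. Fix $y$ and $u\ne0$. Choose $\varepsilon>0$ so that $c=\varepsilon|u|^2-\varepsilon^4\sum_ju_j^4$ is positive. Evaluate (5) with $(u,z)$ replaced by $(\lambda^3u,\lambda\varepsilon u)$, and with $x$ chosen so that every $r_i=0$. We obtain

$$c\lambda^4-\lambda^6\,u^{\mathsf T}M(y)u\le O(\lambda^3)\qquad(\lambda\to\infty).$$

Therefore $u^{\mathsf T}M(y)u>0$, and $f$ is a solution. ∎

**Proof of Theorem 6.3.** If $k=0$, the polynomials of $X$-degree at most $D$ form a finite template, so the question is a sentence of real arithmetic. If $D$ is even, condition (2) of Lemma 6.1 is such a sentence.

Let $k\ge1$ and let $D$ be odd. Variables that occur in neither $\phi$ nor $t$ can be set to zero in any bound, so we may take $k=1$. With a new unwanted variable $v$, we claim that

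$$\operatorname{opt}(\mathit{true},v^{D-1}t_M)\le D\iff\operatorname{opt}(\mathit{true},t_M)\le1 .$$

From right to left, multiply the bound by $v^{D-1}\ge0$.

From left to right, write the bound as $\sum_{i=0}^Dp_iv^{D-i}$, where $p_i$ is free of $v$ and $\deg_Xp_i\le i$. Fix all the other variables. The difference between the bound and $v^{D-1}t_M$ is then a nonnegative polynomial in $v$. Since $D$ is odd, its coefficient $p_0$ vanishes. Its next coefficient $p_1-t_M$ must then be nonnegative. So $p_1$ is a bound for $t_M$.

The theorem now follows from Lemma 6.2 and Theorem 5.6, with the fixed $d$ and $e$ of §3.1. ∎

**Proof of Theorem 6.4.** We start from the line system that Theorem 5.6 associates with $P$.

*Step 1: a normal form.* Renumber the unknowns to make room for two new ones, $f_1$ and $f_2$, and put

$$M_b'=f_1A_{0b}-f_2I+\sum_{i>2}f_iA_{ib}.$$

For each $b$, add three further unknowns, whose indices form a set $V_b$, with the equations $f_i=(1,i)M_b'(1,i)^{\mathsf T}$ for $i\in V_b$. Let $q_b(y,z)$ be the polynomial of degree at most two in $z$ with $q_b(y,i)=f_i$ for $i\in V_b$. Given the equations, $M_b'\succeq0$ holds exactly when $q_b\ge0$ for all $z$.

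Let $V=\{1,\dots,m\}$ index all the unknowns, let $E$ index the equations, and let $B$ index the matrices. We arrive at conditions of the following form, with $a_{ri}\in\mathbb Q[y]$:

- (N1) $\sum_{i\in V}a_{ri}f_i=0$ for $r\in E$;
- (N2) $q_b\ge0$ on $\mathbb R^2$ for $b\in B$;
- (N3) $f_1=1$, and $f_2>0$ on $\mathbb R$.

A uniform solution of the line system yields a solution of (N1)–(N3), and a solution of (N1)–(N3) yields a solution of the line system. So these conditions have a polynomial solution exactly when $P$ has an integer zero.

*Step 2: one ternary form.* Choose an odd $D$ so large that $V$, $E$, $B$ and one further index $o$ can be regarded as disjoint parts of $J=\{1,\dots,D+2\}$. Put

$$\ell_j=x_0+jx_1+j^2x_2,\qquad n(j,z)=(jz,\,-j-z,\,1).$$

Then $\ell_k(n(j,z))=(k-j)(k-z)$.

Let $G$ be a form of degree $D$ in $x$ with coefficients in $\mathbb R[y]$. Write $G_j(z)=G(n(j,z))$, leaving the dependence on $y$ implicit. For $j\ne k$, let $c_{jk}=G_j(k)=G_k(j)$. The polynomial $G_j$ has degree at most $D$ in $z$, so it is determined by its $D+1$ values $c_{jk}$. Conversely, every symmetric family $c_{jk}\in\mathbb R[y]$ comes from the form

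$$G=\sum_{j<k}\frac{c_{jk}}{\kappa_{jk}}\prod_{l\ne j,k}\ell_l,\qquad\kappa_{jk}=\prod_{l\ne j,k}(l-j)(l-k).$$

Lagrange interpolation gives $G_r(r)=\sum_{k\ne r}\omega_{rk}c_{rk}$, where $\omega_{rk}=\prod_{l\ne r,k}\frac{r-l}{k-l}\ne0$. For $b\in B$, let

$$\pi_b(z)=\prod_{k\in J\setminus(V_b\cup\{b\})}(z-k),$$

which has degree $D-2$.

Let $K$ be a positive integer. For $i\in V$, let $\mu_i(z)$ be the polynomial of degree at most $D$, with coefficients in $\mathbb Q[y]$, that satisfies

$$\mu_i(r)=a_{ri}/\omega_{ri}\quad(r\in E),\qquad\mu_i(b)=\pi_b(i)\quad(b\in B),\qquad\mu_i(o)=K,$$

and vanishes at the other points of $J\setminus\{i\}$. As $K\to\infty$, the polynomial $\mu_i/K$ converges, uniformly for $|y|\le1$, to a polynomial of degree $D$ with $D$ simple real roots. Fix $K$ so that every $\mu_i$ has $D$ distinct real roots whenever $|y|\le1$. This property is decidable, so we can find $K$ by search.

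Consider the following conditions on $G$:

- (G1) $G_j(k)=0$ for distinct $j,k\in J\setminus V$;
- (G2) $G_i(z)=0$ whenever $i\in V$, $|y|\le1$ and $\mu_i(z)=0$;
- (G3) $G_r(r)=0$ for $r\in E$;
- (G4) $\pi_b(z)G_b(z)\ge0$ for $b\in B$ and all real $y,z$;
- (G5) $c_{1o}=K$, and $c_{2o}>0$ on $\mathbb R$.

Condition (G2) says that $G_i$ is proportional to $\mu_i$ for $|y|\le1$. Equivalently, $G_i=f_i\mu_i$ identically, where $f_i=c_{io}/K\in\mathbb R[y]$. Every vector $f$ arises in this way from a form that satisfies (G1) and (G2). Indeed, the prescriptions $c_{ik}=f_i\mu_i(k)$ are consistent, because they are zero when $i,k\in V$.

For such a form,

$$G_r(r)=\sum_{i\in V}a_{ri}f_i,\qquad G_b=\pi_bq_b,\qquad c_{io}=Kf_i .$$

The middle identity holds because both sides agree on $J\setminus\{b\}$. Thus (G1)–(G5) are solvable exactly when (N1)–(N3) are.

*Step 3: the formula.* Choose rational vectors $\xi,\xi',\xi''$ with

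$$\ell_1(\xi)\ell_o(\xi)=K/\kappa_{1o},\qquad(\ell_2,\ell_o)(\xi')=(1,0),\qquad(\ell_2,\ell_o)(\xi'')=(0,1/\kappa_{2o}).$$

By quantifier elimination, compute a formula $\phi$ whose models $(x,y)$ are the union of four families:

- (a) $x=\lambda n(j,z)$ with $\lambda\in\mathbb R$, for those $(y,j,z)$ at which (G1)–(G3) require $G_j(z)=0$;
- (b) $x=\lambda\pi_b(z)n(b,z)$ with $\lambda\ge0$, $z\in\mathbb R$ and $b\in B$;
- (c) $x=\lambda n(1,o)+\xi$ with $\lambda\in\mathbb R$;
- (d) $x=\lambda n(2,o)+\xi'+\lambda^{-1/2}\xi''$ with $\lambda\ge1$.

In (b)–(d), $y$ is arbitrary.

On (a) and (b), we have $t_D=0$. On (c) and (d), respectively, every form $G$ of degree $D$ satisfies

$$\begin{aligned}G-t_D&=(c_{1o}-K)\lambda^D+O(1+|\lambda|^{D-1}),\\ G-t_D&=c_{2o}\lambda^D-\lambda^{D-1/2}+O(\lambda^{D-1}),\end{aligned}\tag{6}$$

uniformly for bounded $y$.

Suppose that there is a bound of $X$-degree at most $D$, and let $G$ be its part of degree $D$. Let $\lambda\to\pm\infty$ in (a) and (c), and $\lambda\to+\infty$ in (b) and (d). Since $D$ is odd, (a) gives (G1)–(G3), (b) gives (G4), and (6) gives (G5).

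Conversely, suppose that $G$ satisfies (G1)–(G5). Then $t_D-G\le0$ on (a) and (b). On (c) and (d) we have $|\lambda|=O(1+|x|)$, and on (d) we have $\lambda^{1/2}-c_{2o}\lambda\le1/(4c_{2o})$. By (6), the polynomial $t_D-G$ therefore satisfies condition (2) of Lemma 6.1 for the even degree $D-1$. So it has a bound of $X$-degree at most $D-1$, and adding $G$ gives a bound for $t_D$.

Hence $\operatorname{opt}(\phi,t_D)\le D$ if and only if $P$ has an integer zero. ∎

**Proof of Corollary 6.5.** (1) Test $D=0,2,4,\dots$ with Lemma 6.1. The first success has $D\le\operatorname{opt}(\phi,t)+1$. Then search for the integer $N$ in condition (3) of that lemma.

(2) Unused variables do not change $\operatorname{opt}$, so Theorem 6.4 applies. The leading monomial of an optimal bound determines $\operatorname{opt}(\phi,t)$. A computable limit on its total degree would give a finite template that contains an optimal bound, and quantifier elimination would again determine $\operatorname{opt}(\phi,t)$. Both contradict Theorem 6.4. ∎
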